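# A perfect example of degree three for the BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai's "perfect example" is a polynomial of degree 44 in four variables on which the BFGS method fails to converge, although every stepsize equals one and minimizes a strongly convex line search function. We show that in all sufficiently large dimensions the least degree of such an example is three. In our cubic example every line search function is a strictly convex quadratic, the iterates are bounded, and the gradients stay away from zero. The proof gives no numerical value for the dimension. In four variables we lower the degree from 44 to 14, and we show that 14 is the least degree possible for Dai's iterates and gradients.

**Keywords** Unconstrained optimization · Quasi-Newton method · Cubic polynomial · Global convergence

**Mathematics Subject Classification** 90C53 · 90C30

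## 1 Introduction

We study the BFGS method for the problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
where $f$ is smooth but need not be convex. Starting from a point $x_0$ and a positive definite matrix $H_0$, the method computes
$$x_{k+1}=x_k-\alpha_kH_kg_k,\qquad 
H_{k+1}=\Big(I-\frac{\delta_k\gamma_k^\top}{\delta_k^\top\gamma_k}\Big)H_k\Big(I-\frac{\gamma_k\delta_k^\top}{\delta_k^\top\gamma_k}\Big)+\frac{\delta_k\delta_k^\top}{\delta_k^\top\gamma_k}. \tag{1.1}$$
Here $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. The stepsize $\alpha_k$ is found from the line search function $\Psi_k(\alpha)=f(x_k-\alpha H_kg_k)$, either by minimizing it or by imposing the Wolfe conditions
$$\Psi_k(\alpha_k)\le\Psi_k(0)+c_1\alpha_k\Psi_k'(0),\qquad \Psi_k'(\alpha_k)\ge c_2\Psi_k'(0),\qquad 0<c_1<c_2<1. \tag{1.2}$$

Powell proved convergence results for convex functions [8], and for functions of two variables with bounded level sets when the line search takes the first local minimizer [10]. Counter-examples for non-convex functions were given by Powell [9], Dai [1] and Mascarenhas [5, 6].

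The work closest to ours is the *perfect example* of Dai [2]. In it all stepsizes equal one, each $\Psi_k$ is strongly convex with minimizer one, and $f$ is a polynomial. This polynomial has four variables and degree 44, and (1.2) holds only for $c_1\le 0.02648\ldots$.

Later examples gain other properties by giving up polynomials. Mascarenhas [7] keeps unit stepsizes and convexity along the search lines and obtains bounded level sets, with a function that has a Lipschitz continuous Hessian. He names the high degree as one of the shortcomings of [2]. Diao [3] constructs, for each pair of Wolfe constants, a $C^\infty$ function of two variables that is bounded below and on which the iterates tend to infinity. We know of no earlier perfect example of degree less than 44.

This paper determines how far the degree can be lowered when the dimension is free.

**Theorem 1.1** *For every sufficiently large $n$ there are a function $f:\mathbb R^n\to\mathbb R$ and a point $x_0$ for which the BFGS method with $H_0=I$ and exact line searches has the following features.*

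(a) *$\alpha_k=1$ for all $k$.*

(b) *Every line search function is a strictly convex quadratic:*
$$\Psi_k(\alpha)=f(x_{k+1})+\tfrac12\sigma_k(\alpha-1)^2\quad(\alpha\in\mathbb R),\qquad \sigma_k>0 .$$

(c) *$f$ is a polynomial of degree three.*

(d) *The iterates approach a finite cycle without converging, and $\inf_k\|g_k\|>0$.*

*For a polynomial of degree at most two, in any dimension, there is no infinite run with $g_k\ne0$, $\alpha_k=1$ and $\Psi_k'(1)=0$ for all $k$.*

By (b), the unit stepsize satisfies the Armijo condition and the weak and strong Wolfe conditions for all $c_1\le\frac12$ and all $c_2$. It is also the result of quadratic interpolation, or of one Newton step on $\Psi_k$. Along each search line the objective cannot be told apart from a convex quadratic.

The dimension in Theorem 1.1 is very large. In the dimension of [2] we prove the following.

**Theorem 1.2** *There is a polynomial of degree 14 in four variables on which the BFGS method, started as in [2], generates the iterates and gradients of [2], with $\alpha_k=1$ and with every $\Psi_k$ strongly convex on $\mathbb R$ and minimized at one. No polynomial of smaller degree has these gradients at these iterates and makes every $\Psi_k$ convex on $[0,\infty)$.*

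From [1, 2, 5–7, 9] we take the idea of a sequence that repeats itself up to a rotation and a contraction. From [2] we take the idea of an objective function that is linear in the contracted variables. For such a function the gradients determine the values $f(x_k)$, so (b) becomes an extra system of equations for the steps and gradients.

Our construction has four parts.

1. We find a planar sequence of nine steps, and a way of attaching to it variables whose steps or gradients are prescribed (Sects. 2.2 and 2.3).
2. We solve the extra equations in four variables in the limit of no contraction, with the help of a small denominator (Sect. 2.4).
3. We attach many rotating variables and introduce a slight contraction. Since the contraction is slight, these variables perturb the sequence only a little (Sects. 2.5 and 2.6).
4. The rotating variables supply enough monomials of degree at most three to interpolate the gradients (Sect. 3.1).

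Sect. 3.2 excludes quadratics, Sect. 3.3 proves Theorem 1.2, and Sect. 4 contains some remarks.

## 2 Finding consistent steps and gradients

### 2.1 The form of the sequence

Consider a finite or infinite sequence of positive definite matrices $H_k$ and nonzero vectors $g_k$, and put
$$\delta_k=-H_kg_k,\qquad \sigma_k=g_k^\top H_kg_k,\qquad \rho_k=\sigma_{k+1}/\sigma_k,\qquad B_k=H_k^{-1}.$$
We call the sequence *consistent* if $g_{k+1}^\top\delta_k=0$ and $H_{k+1}$ is given by (1.1). The next lemma collects known identities; (2.2) is formula (2.23) of [2].

**Lemma 2.1** *A consistent sequence satisfies $\det H_{k+1}=\det H_k$ and*
$$\sigma_{k+1}=g_{k+1}^\top H_kg_{k+1},\qquad \delta_{k+1}=\rho_k\delta_k-H_kg_{k+1}, \tag{2.1}$$
$$H_{k+1}-H_k=(\delta_k\delta_{k+1}^\top+\delta_{k+1}\delta_k^\top-\rho_k\delta_k\delta_k^\top)/\sigma_k, \tag{2.2}$$
$$B_{k+1}-B_k=(g_{k+1}g_{k+1}^\top-g_kg_{k+1}^\top-g_{k+1}g_k^\top)/\sigma_k. \tag{2.3}$$

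*Proof* Since $\delta_k^\top\gamma_k=\sigma_k$, the update reduces to $H_{k+1}=EH_kE^\top$ with $E=I-\delta_kg_{k+1}^\top/\sigma_k$. We have $\det E=1$, $E^\top g_{k+1}=g_{k+1}$ and $E^{-1}=I+\delta_kg_{k+1}^\top/\sigma_k$. The formulas follow by expanding the products. □

We look for a consistent sequence with $0\le k\le9$, a number $t\in(0,1)$ and a matrix $D$ such that
$$H_9=t^{-1}DH_0D^\top,\qquad g_9=tD^{-\top}g_0, \tag{2.4}$$
together with points $x_{k+1}=x_k+\delta_k$ such that $x_9=Dx_0$. The map $(x,H,g)\mapsto(Dx,\,t^{-1}DHD^\top,\,tD^{-\top}g)$ preserves consistency. It therefore extends such data to an infinite consistent sequence, in which $\sigma_{k+9}=t\sigma_k$.

The matrix $D$ will be diagonalizable, with eigenvalues of moduli $1$ and $t$. Let $\Lambda$ be its spectral projector for the eigenvalues of modulus $t$. Our objective function will be linear in $\Lambda x$, so that $f(x)=\nabla f(x)^\top\Lambda x$. To obtain (b) we therefore require
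$$g_k^\top\Lambda x_k=\frac12\sum_{j\ge k}\sigma_j,\qquad 0\le k\le 8. \tag{2.5}$$

### 2.2 A planar sequence of nine steps

Let $n=2$, $H_0=I$, $g_0=(1,0)^\top$ and $g_1=\sqrt{\sigma_1}\,(0,1)^\top$. The secant equation gives $\gamma_{k-1}^\top\delta_k=0$ and $\gamma_{k-1}^\top H_k\gamma_{k-1}=\sigma_{k-1}$. Hence the consistent sequences with prescribed numbers $\sigma_k$ are given by
$$g_{k+1}=\epsilon_k\sqrt{\sigma_{k+1}/\sigma_{k-1}}\,(g_k-g_{k-1}),\qquad \epsilon_k=\pm1 .$$
We take $\epsilon_3=\epsilon_6=-1$ and $\epsilon_k=1$ otherwise. If all $\sigma_k$ equal one, then $\delta_{k+1}=\delta_k-\epsilon_k\delta_{k-1}$, and we get the following vectors.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $g_k^*$ | (1,0) | (0,1) | (−1,1) | (−1,0) | (0,1) | (1,1) | (1,0) | (0,1) | (−1,1) | (−1,0) |
| $\delta_k^*$ | (−1,0) | (−1,−1) | (0,−1) | (1,0) | (1,−1) | (0,−1) | (−1,0) | (−1,−1) | (0,−1) | (1,0) |

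Put $g_{-1}^*=-g_8^*$ and $\delta_{-1}^*=-\delta_8^*$. For $0\le k\le8$ the table shows that
$$\delta^*_{k-1}+\delta^*_{k+1}-\delta^*_k=g^*_k-g^*_{k-1}-g^*_{k+1}=\begin{cases}(0,-2)^\top,&k=3,6,\\ 0,&\text{otherwise.}\end{cases} \tag{2.6}$$

Now let $\sigma_1,\sigma_2,\sigma_3$ vary, keeping the other $\sigma_k$ equal to one. Put $G_k=[\,g_k/\sqrt{\sigma_k},\ g_{k+1}/\sqrt{\sigma_{k+1}}\,]$. The columns of $G_k$ are orthonormal in the inner product defined by $H_k$.

**Lemma 2.2** *The map $(\sigma_1,\sigma_2,\sigma_3)\mapsto G_9\in SL_2(\mathbb R)$ takes $(1,1,1)$ to $-I$ and is a local diffeomorphism there.*

*Proof* With $r_k=\sqrt{\rho_k}$ we have $G_0=I$ and
$$G_{k+1}=G_k\begin{pmatrix}0&-\epsilon_{k+1}\\1&\epsilon_{k+1}r_k\end{pmatrix},$$
so $\det G_9=1$. At $(1,1,1)$ the table gives $G_9=-I$, and the second row of $G_{k+1}^{-1}$ is $\epsilon_{k+1}\delta_k^{*\top}$. Therefore
$$(\partial G_9/\partial r_k)G_9^{-1}=g^*_{k+1}\delta_k^{*\top}=:Z_k,\qquad (\partial G_9/\partial\sigma_k)G_9^{-1}=\tfrac12(Z_{k-1}-Z_k).$$
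Here
$$Z_0=-Z_3=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\qquad Z_1=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
The three differences $Z_0-Z_1$, $Z_1-Z_2$, $Z_2-Z_3$ are linearly independent. □

### 2.3 Prescribing components of the steps and gradients

Write $x=(y,w,v)\in\mathbb R^m\times\mathbb R^2\times\mathbb R$ and $n=m+3$, and let $Y$ be the matrix with $Yx=y$. We shall prescribe the $y$-components of the steps and the $v$-components of the gradients. The *data* are:

- positive numbers $\sigma_0=1,\sigma_1,\dots,\sigma_8,\sigma_9=t$;
- $m\times m$ matrices $K$ and $M$, with $K$ positive definite and $M$ nonsingular;
- vectors $\xi_0,\dots,\xi_9\in\mathbb R^m$ with $\xi_9=M\xi_0$;
- numbers $\beta_0,\dots,\beta_9$ with $\beta_9=-\beta_0$.

Put $H_0=\operatorname{diag}(K,I_2,1)$. We determine $g_0,\dots,g_9$ in turn from the ten square systems
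$$YH_0g_0=-\xi_0,\qquad e_n^\top g_0=\beta_0,\qquad e_{n-1}^\top g_0=0,\qquad g_0^\top H_0g_0=1,$$
$$YH_kg_{k+1}=\rho_k\xi_k-\xi_{k+1},\qquad e_n^\top g_{k+1}=\beta_{k+1},\qquad \delta_k^\top g_{k+1}=0,\qquad g_{k+1}^\top H_kg_{k+1}=\sigma_{k+1},$$
updating $H_k$ by (1.1). By (2.1), a solution is a consistent sequence with the prescribed $\sigma_k$ and with $Y\delta_k=\xi_k$.

Given a solution, consider the columns of the two matrices
$$\big[\,Y^\top,\ B_0e_n,\ g_0,\ e_{n-1}\,\big],\qquad 
\big[\,\sqrt t\,Y^\top M^{-\top},\ -\sqrt t\,B_9e_n,\ g_9/\sqrt t,\ -e_{n-1}\,\big]. \tag{2.7}$$
We call the solution *regular* if these matrices and the Jacobians of the ten systems are nonsingular. In that case, apply the Gram–Schmidt process to the first list in the inner product of $H_0$, and to the second in that of $H_9$. Let $Q$ map the first resulting basis to the second, and define
$$D=\sqrt t\,Q^{-\top}.$$
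By the implicit function theorem, a regular solution persists for nearby data, and $g_k$, $H_k$, $D$ depend smoothly on the data. We denote the blocks of $D$ by $D_{wy}$, $D_{vw}$ and so on, and write $W=D_{ww}$.

**Lemma 2.3** *Suppose that the data of a regular solution satisfy*
$$K+\sum_{k=0}^8\frac{\xi_k\xi_{k+1}^\top+\xi_{k+1}\xi_k^\top-\rho_k\xi_k\xi_k^\top}{\sigma_k}=t^{-1}MKM^\top, \tag{2.8}$$
$$1+\sum_{k=0}^8\frac{\beta_{k+1}(\beta_{k+1}-2\beta_k)}{\sigma_k}=t^{-1}. \tag{2.9}$$
*Then (2.4) holds, $YD=MY$ and $De_n=-te_n$. Thus $D$ is block lower triangular with diagonal blocks $M$, $W$, $-t$. Moreover $(\det D)^2=t^n$.*

*Proof* By (2.2) and (2.3), the left sides of (2.8) and (2.9) are $YH_9Y^\top$ and $e_n^\top B_9e_n$. Hence the first $m+2$ columns of each matrix in (2.7) have, in the respective inner product, the Gram matrix
$$\begin{pmatrix}K&0&-\xi_0\\0&1&\beta_0\\-\xi_0^\top&\beta_0&1\end{pmatrix}.$$
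So $Q$ maps these columns of the first matrix to those of the second. By construction $Q^\top H_9Q=H_0$, and hence $QB_0=B_9Q^{-\top}$. Substituting $Q=\sqrt tD^{-\top}$ gives (2.4), $YD=MY$ and $De_n=-te_n$. The last claim follows from (2.4) and $\det H_9=\det H_0$. □

### 2.4 Choosing the parameters in the absence of decay

We say that a complex sequence $\zeta=(\zeta_k)_{k\ge0}$ has *multiplier* $\lambda$ if $\zeta_{k+9}=\lambda\zeta_k$. It is then determined by its *shape* $(\zeta_0,\dots,\zeta_8)$. With $\Delta\zeta_k=\zeta_{k+1}-\zeta_k$, define
$$\Phi(\zeta,\zeta')=\sum_{k=0}^8\frac{\Delta\zeta_k\overline{\Delta\zeta'_{k+1}}+\Delta\zeta_{k+1}\overline{\Delta\zeta'_k}-\rho_k\Delta\zeta_k\overline{\Delta\zeta'_k}}{\sigma_k},\qquad 
\Gamma(b)=\sum_{k=0}^8\frac{b_{k+1}(b_{k+1}-2b_k)}{\sigma_k}.$$

We use two real sequences $a$ and $b$ with multiplier $-1$ and with shapes close to
$$a^*=(4,4,2,-1,-2,-2,-2,-2,-2),\qquad b^*=(1,1,2,-4,-2,-2,-2,-2,-2).$$
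We have $a_k^*b_k^*=4$ for all $k$, and $\Delta a^*=(0,-2,-3,-1,0,0,0,0,-2)$. At $a^*$, $b^*$ and $\sigma_k\equiv1$,
$$\Phi(a,a)=18-18=0,\qquad \Gamma(b)=42-42=0,$$
$$\frac{\partial\Phi(a,a)}{\partial a_5}=-2,\qquad \frac{\partial\Phi(a,a)}{\partial a_6}=0,\qquad \frac{\partial\Gamma}{\partial b_6}=4. \tag{2.10}$$

Our fourteen unknowns are
$$z=(a_5,a_6,\sigma_1,\sigma_2,\sigma_3,b_0,\dots,b_8).$$
The other $a_k$ are fixed at $a_k^*$, and $\sigma_4=\dots=\sigma_8=1$. Let $z^*$ be the point given by $a^*$, $b^*$ and $\sigma_k\equiv1$. For a small parameter $\eta$, take the data
$$m=1,\quad t=1,\quad K=1,\quad M=-1,\quad \xi_k=\eta\,\Delta a_k,\quad \beta_k=\eta\, b_k .$$
For $\eta=0$, the planar sequence of Sect. 2.2, placed in the $w$-plane, is a solution. It is regular because $g_k$ and $g_{k+1}$ are independent, and it has $D=\operatorname{diag}(-1,G_9^{-\top},-1)$. Thus $D$ is a smooth function of $(z,\eta)$ near $(z^*,0)$.

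Put
$$J=\begin{pmatrix}-c&-1-c^2\\1&c\end{pmatrix},\qquad c=\frac3{64},\qquad \theta=\eta^4,$$
so that $J^2=-I$, and define
$$\kappa=\eta^2\big[D_{vy}+D_{vw}(e^{\theta J}-I)^{-1}D_{wy}\big].$$
The blocks $D_{vw}$ and $D_{wy}$ vanish at $\eta=0$, and $\theta(e^{\theta J}-I)^{-1}$ is analytic at $\theta=0$ with value $-J$. Hence $\kappa$ extends smoothly to $\eta=0$. Consider the fourteen equations
$$\Phi(a,a)=0,\qquad \Gamma(b)=0,\qquad W/\sqrt{\det W}=-e^{\theta J}, \tag{2.11}$$
$$\kappa\,a_kb_k=\frac12\sum_{j=0}^8\sigma_j,\qquad 0\le k\le8. \tag{2.12}$$
The matrix equation takes place in $SL_2(\mathbb R)$ and counts as three. We shall see in Sect. 2.6 that (2.12) is the limit of (2.5) as $t\to1$.

**Lemma 2.4** *For all small $\eta$, the system (2.11)–(2.12) has a solution $z(\eta)$ at which its Jacobian in $z$ is nonsingular, and $z(\eta)\to z^*$ as $\eta\to0$.*

*Proof* We first compute $\kappa$ for $a=a^*$, $\sigma_k\equiv1$ and $b=sb^*$ with $s$ near one. Conditions (2.8) and (2.9) then hold for every $\eta$. So $D$ is block triangular, $D=-I+O(\eta)$, $H_9=DD^\top$ and $B_9=D^{-\top}D^{-1}$. It follows that
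$$(H_9)_{wy}=-D_{wy},\qquad (B_9)_{vw}=D_{vw}+O(\eta^2).$$
Summing (2.2) and (2.3) and using (2.6), we also have, up to terms $O(\eta^2)$,
$$(H_9)_{wy}=\eta\sum_{k=0}^8\Delta a_k^*\,(\delta^*_{k-1}+\delta^*_{k+1}-\delta^*_k)=\eta\,(0,2)^\top,$$
$$(B_9)_{vw}=\eta s\sum_{k=0}^8b_k^*\,(g^*_k-g^*_{k-1}-g^*_{k+1})^\top=\eta\,(0,12s).$$
At $\eta=0$ this gives
$$\kappa=(0,12s)(-J)(0,-2)^\top=24cs=\tfrac98s. \tag{2.13}$$
Since $a_k^*b_k^*=4$, the point $z^*$ solves the system at $\eta=0$.

Let $dz$ lie in the kernel of the Jacobian at $(z^*,0)$. At $\eta=0$ we have $W=G_9^{-\top}$, so $d\sigma=0$ by Lemma 2.2. The equation for $\Phi$ and (2.10) give $da_5=0$. With $\nu=-d\kappa/\kappa$, equations (2.12) give
$$db_k=b_k^*(\nu-da_k/a^*_k).$$
Since $\Gamma$ is homogeneous and $\Gamma(b^*)=0$, we get $0=d\Gamma=-4\,da_6$. Thus $da=0$ and $db=\nu b^*$. Now (2.13) gives $d\kappa/\kappa=\nu$, so $\nu=0$ and $dz=0$. The implicit function theorem completes the proof. □

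If $\sigma_k\equiv1$ and $\zeta_k=e^{\mathrm i\varphi k}$, then
$$\Phi(\zeta,\zeta)=9|e^{\mathrm i\varphi}-1|^2(2\cos\varphi-1).$$
This is positive for $\varphi\in[\pi/18,5\pi/18]$ and negative for $\varphi\in[8\pi/9,10\pi/9]$. By compactness these signs persist when the $\sigma_k$ are near one. Both intervals have length $2\pi/9$, so we obtain the following property.

**(P)** For every $\lambda$ with $|\lambda|=1$, the form $\Phi$ takes both signs on the sequences with multiplier $\lambda$.

We now **fix** $\eta>0$ such that $\theta=2\pi/N_1$, with $N_1\ge6$ an even integer. We take $N_1$ so large that Lemma 2.4 applies and that, at $\hat z=z(\eta)$, the solution is regular, all $a_k$ and $b_k$ are nonzero, and (P) holds.

### 2.5 Choosing the rotating variables

In this subsection $\Phi$ is the form belonging to $\hat z$ and $t=1$. For a large multiple $N$ of $N_1$, put
$$\omega=e^{2\pi\mathrm i/N},\qquad \mathcal E=\{0,\ \pm1,\ N/2,\ N/2\pm N/N_1\}\subset\mathbb Z_N,\qquad \mathcal A=\mathbb Z_N\setminus\mathcal E .$$

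**Lemma 2.5** *If $N$ is large, there is a colouring $\operatorname{col}:\mathcal A\to\mathbb Z_9$ with $\operatorname{col}(-j)=\operatorname{col}(j)$ and the following property. Given at most four distinct elements $d_s\in\mathbb Z_N$ and a colour for each, there is $h\in\mathbb Z_N$ such that each $h+d_s$ lies in $\mathcal A$ and has the given colour.*

*Proof* Colour the pairs $\{j,-j\}$ independently and uniformly at random. Fix distinct $d_1,\dots,d_4$ and four colours. For all but at most $24+20$ values of $h$, the eight elements $\pm(h+d_s)$ lie in $\mathcal A$ and are distinct. Each such set of eight meets the sets of at most 32 values of $h$. So we can choose at least $(N-44)/32$ values of $h$ with disjoint sets, and each succeeds independently with probability $9^{-4}$. The probability that the property fails is at most $(9N)^4(1-9^{-4})^{(N-44)/32}$, which tends to zero. □

Fix such an $N$. In the next lemma $i,j,l$ range over $\mathcal A$, and $U_j(k)$ is the $k$th term of the sequence $U_j$.

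**Lemma 2.6** *There are sequences $U_j,V_j$ with multiplier $\omega^j$, satisfying $U_{-j}=\overline{U_j}$ and $V_{-j}=\overline{V_j}$, with the following properties.*

(i) *$\Phi(U_j,U_j)>0>\Phi(V_j,V_j)$ and $\Phi(V_j,U_j)=0$.*

(ii) *For every $e\in\mathbb Z_N$, the shapes of the products $U_iV_j$ with $i+j=e$ span $\mathbb C^9$. For every $e\ne0$, so do the shapes of the products $U_iU_j$ with $i+j=e$.*

(iii) *Let $P_k$ be the point with coordinates $u_j=U_j(k)$, $v_j=V_j(k)$. A linear combination $F$ of the monomials $u_iu_jv_l$ with $i+j+l=0$ can be given any gradients at $P_0,\dots,P_8$ that satisfy, at each of these points,*
$$\sum_ju_j\frac{\partial F}{\partial u_j}=2\sum_jv_j\frac{\partial F}{\partial v_j}. \tag{2.14}$$

*Properties* (ii) *and* (iii) *persist under small changes of the shapes.*

*Proof* For one $j$ from each pair $\{j,-j\}$, take arbitrary sequences $U_j,V_j'$ with multiplier $\omega^j$ and put
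$$V_j=\Phi(U_j,U_j)V_j'-\Phi(V_j',U_j)U_j .$$
Define the remaining sequences by conjugation. Then (i) holds whenever $\Phi(U_j,U_j)>0>\Phi(V_j',V_j')$. By (P), this is a nonempty open set of parameters.

Every monomial in (iii) satisfies (2.14). So (iii) holds if the points $P_k$ are nonzero, as (ii) guarantees, and the map from $F$ to its nine gradients has corank at most nine. Thus (ii) and (iii) follow from finitely many lower bounds on ranks of matrices, whose entries are polynomials in the real and imaginary parts of the parameters. Such bounds persist under small changes. Each holds on an open dense set as soon as it holds for one choice of the parameters, and this choice need not satisfy (i).

Let $\mathbf 1_k$ denote a sequence whose shape is the $k$th unit vector, $k\in\mathbb Z_9$. For any common multiplier of modulus one, the definition of $\Phi$ gives
$$\Phi(\mathbf 1_k,\mathbf 1_k)<0,\qquad \Phi(\mathbf 1_{k+2},\mathbf 1_k)\ne0,\qquad \Phi(\mathbf 1_{k+4},\mathbf 1_k)=0 .$$
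If $U_j=\mathbf 1_k$ and $V_j'=\mathbf 1_{k+2}$, then $U_jV_{-j}$ is a nonzero multiple of $\mathbf 1_k$. Using nine different pairs $\{j,-j\}$ settles the case $e=0$ of (ii).

For the other conditions take $U_j=\mathbf 1_{\operatorname{col}(j)}$ and $V_j'=\mathbf 1_{\operatorname{col}(j)+4}$. After rescaling the variables we may assume $V_j=V_j'$. By Lemma 2.5, every $e\ne0$ is a sum of two elements of any prescribed colours. This gives the rest of (ii).

For (iii), suppose that
$$\sum_{k,j}\Big(p_{jk}\frac{\partial F}{\partial u_j}(P_k)+q_{jk}\frac{\partial F}{\partial v_j}(P_k)\Big)=0$$
for all the monomials $F$. We must show that such relations form a space of dimension at most nine. Fix $k$.

If $\operatorname{col}(j)\ne k$, take $F=u_ju_iv_l$ with $i,l$ of colours $k$ and $k-4$. Its only nonzero derivative at the nine points is $\partial F/\partial u_j(P_k)$, so $p_{jk}=0$. If $\operatorname{col}(j)\ne k-4$, the monomial $v_ju_iu_l$ with $i,l$ of colour $k$ gives $q_{jk}=0$ in the same way. Dropping the index $k$, the remaining coefficients satisfy
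$$p_i+p_j+q_l=0\quad\text{if } i+j+l=0,\ \ \operatorname{col}(i)=\operatorname{col}(j)=k,\ \ \operatorname{col}(l)=k-4. \tag{2.15}$$

Let $d\neq0$, and let $i,\,i-d,\,i',\,i'-d$ have colour $k$. Then $i,i'\notin\{0,d\}$. So Lemma 2.5 gives $h$ such that $h,\,h+d$ have colour $k$ and $h+i,\,h+i'$ have colour $k-4$. Applying (2.15) with $l=-(h+i)$ and with $l=-(h+i')$, we find
$$p_i-p_{i-d}=p_{h+d}-p_h=p_{i'}-p_{i'-d}.$$
Hence this difference is a function $\chi(d)$, defined on all of $\mathbb Z_N$. Choosing $h,\,h+d,\,h+d+d'$ of colour $k$ shows that $\chi$ is additive. As $\mathbb Z_N$ is finite, $\chi=0$.

Thus $p_i$ equals a constant $p$ on colour $k$, and (2.15) gives $q_l=-2p$ on colour $k-4$. There is at most one free constant for each $k$, as required. □

By (P), we may also choose a sequence $V_1$ with multiplier $\omega$ and $\Phi(V_1,V_1)<0$. We put $V_{-1}=\overline{V_1}$. This extra pair will balance the determinant of $D$.

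### 2.6 Introducing the decay

Let $\mu$ be a second small parameter, let $t=e^{-\mu^2}$, and let $z$ vary near $\hat z$. The form $\Phi$ now depends on $(z,\mu)$.

We keep the sequences $U_j$, but give each $V_j$, including $V_{\pm1}$, the multiplier $t\omega^j$. For $j\in\mathcal A$, let $\tilde U_j$ have the shape of $U_j$ and the multiplier $t\omega^j$, and replace $V_j$ by
$$V_j-\frac{\Phi(V_j,U_j)}{\Phi(\tilde U_j,U_j)}\,\tilde U_j .$$
The correction is smooth in $(z,\mu)$, vanishes at $(\hat z,0)$, and ensures that $\Phi(V_j,U_j)=0$ exactly.

**The data.** The vector $y$ has one real coordinate $y^a$. It also has a complex coordinate $y^\zeta$ for each $\zeta$ among the $U_j$ and $V_j$, with conjugate sequences giving conjugate coordinates. Thus $m=2|\mathcal A|+3$ and $n=2|\mathcal A|+6$. The matrix $M$ multiplies $y^a$ by $-1$, and $y^\zeta$ by the multiplier $\lambda_\zeta$ of $\zeta$. We put
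$$y_k^a=\eta a_k,\qquad y_k^\zeta=\mu\zeta_k,\qquad \xi_k=y_{k+1}-y_k,\qquad \beta_k=\eta b_k ,$$
so that $y_{k+9}=My_k$.

It remains to choose $K$. In these coordinates $K$ is represented by a Hermitian matrix, and we set $K_{aa}=1$. The entries of (2.8) other than the $(a,a)$ entry read
$$(t^{-1}\lambda_\zeta\overline{\lambda_{\zeta'}}-1)K_{\zeta\zeta'}=\mu^2\Phi(\zeta,\zeta'),\qquad (-t^{-1}\lambda_\zeta-1)K_{\zeta a}=\mu\eta\,\Phi(\zeta,a).$$
We solve them as follows.

- For two sequences with different indices $j$, and for $K_{\zeta a}$, the factor on the left is nonzero at $\mu=0$. These entries are smooth and vanish at $\mu=0$.
- For the pair $U_j,V_j$ both sides vanish identically, and we take the entry to be zero.
- The diagonal entries are $\mu^2\Phi(U_j,U_j)/(t^{-1}-1)$ and $\mu^2\Phi(V_j,V_j)/(t-1)$. They extend smoothly to $\mu=0$, and they are positive by the signs of $\Phi$.

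These choices respect conjugation. They therefore define a real symmetric matrix $K$, which is smooth and positive definite near $(\hat z,0)$.

At $\mu=0$ the construction of Sect. 2.3 splits as a direct sum. One summand is the four-dimensional solution of Sect. 2.4. On the other, the steps and gradients vanish and $D$ agrees with $M$. This solution is regular, so $g_k$, $H_k$ and $D$ are smooth near $(\hat z,0)$.

At $(\hat z,0)$, Lemma 2.3 and (2.11) give $W=-e^{\theta J}$. All eigenvalues of $D$ are then $N$th roots of unity other than 1. Near this point we can therefore define the smooth real quantities
$$X=N^{-1}\log(D^N),\qquad x_0=(D-I)^{-1}\sum_{k=0}^8\delta_k,\qquad x_{k+1}=x_k+\delta_k,$$
where $\log$ is the principal logarithm. Then $x_9=Dx_0$. Whenever $YD=MY$, we have $(M-I)Yx_0=\sum_{k=0}^8\xi_k=(M-I)y_0$, and so $Yx_k=y_k$.

**The equations.** With $\sigma_{j+9}=t\sigma_j$, consider the system
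$$\eta^2\Phi(a,a)=t^{-1}-1,\qquad \eta^2\Gamma(b)=t^{-1}-1,\qquad W/\sqrt{\det W}=-e^{\theta J}, \tag{2.16}$$
$$-g_k^\top Xx_k=\frac{\mu^2}{2(1-t)}\sum_{j=k}^{k+8}\sigma_j,\qquad 0\le k\le8. \tag{2.17}$$
It is smooth at $\mu=0$, where $\mu^2/(1-t)$ takes the value one. Its first two equations complete the hypotheses of Lemma 2.3.

**Lemma 2.7** *For all small $\mu>0$, the system (2.16)–(2.17) has a solution, which tends to $\hat z$ as $\mu\to0$. At this solution (2.4) and (2.5) hold. The eigenvalues of $D$ are simple, and they are*
$$\omega^j,\ \ t\omega^j\quad(j\in\mathcal A),\qquad -1,\quad -e^{\pm\mathrm i\theta},\quad -t,\quad t\omega^{\pm1}. \tag{2.18}$$

*Proof* Let $\mu=0$. Then (2.16) is (2.11), up to constant factors. Suppose that $z$ satisfies these five equations. By Lemma 2.3, $W=-e^{\theta J}$.

The generalized eigenspace of $D$ for the eigenvalue $-1$ lies in the four-dimensional summand. It is spanned by $e_n$ and
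$$\tilde e=\big(1,\ (e^{\theta J}-I)^{-1}D_{wy},\ 0\big),$$
and we have $(D+I)e_n=0$ and $(D+I)\tilde e=\eta^{-2}\kappa\,e_n$. On this space $X=-(D+I)$. On the other generalized eigenspaces $D^N=I$, so $X=0$ there. The left eigenvector $y^a$ also vanishes on them. Hence
$$Xx=-\eta^{-2}\kappa\,y^a(x)\,e_n,\qquad -g_k^\top Xx_k=\kappa\,a_kb_k .$$

So (2.17) coincides with (2.12) on the manifold defined by (2.11). It follows that the two systems have Jacobians with the same kernel at $\hat z$. This kernel is trivial by Lemma 2.4, and the implicit function theorem gives a solution for small $\mu$.

Now let $\mu>0$. Lemma 2.3 gives (2.4) and $|\det D|=t^{n/2}=t^{|\mathcal A|+3}$. The triangular form gives $|\det D|=t^{|\mathcal A|+2}\cdot\det W\cdot t$. Thus $\det W=1$ and $W=-e^{\theta J}$, which yields the list (2.18). Its entries are distinct, so $D$ is diagonalizable and $X=-\mu^2\Lambda$. Equation (2.17) is then (2.5). □

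We fix $\mu>0$ so small that all $a_k$ and $b_k$ remain nonzero and that (ii) and (iii) of Lemma 2.6 hold for the corrected shapes.

## 3 Building the objective functions

### 3.1 A cubic function that meets (a)–(d)

Use left eigenvectors of $D$ as complex coordinates. For $j\in\mathcal A$ we take $u_j=y^{U_j}/\mu$ and $v_j=y^{V_j}/\mu$, whose values at $x_k$ are $U_j(k)$ and $V_j(k)$. We call the other six coordinates *exceptional*. By (2.18), each of them has an eigenvalue $\omega^e$ or $t\omega^e$ with $e\neq0$.

Call a monomial *admissible* if the eigenvalues of its factors have product $t$. An admissible monomial $F$ satisfies $F(Dx)=tF(x)$, and exactly one of its factors has an eigenvalue of modulus $t$. If its degree is $d$, Euler's identity gives
$$\nabla F(x)^\top\Lambda x=F(x),\qquad \nabla F(x)^\top(3\Lambda-I)x=(3-d)F(x). \tag{3.1}$$

We match the gradients at $x_0,\dots,x_8$ in three stages, using only admissible monomials.

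1. By Lemma 2.6(ii) with $e=0$, there is a combination $F_1$ of the monomials $u_jv_{-j}$ with $F_1(x_k)=g_k^\top(3\Lambda-I)x_k$ for $0\le k\le8$.

2. Let $s$ be an exceptional coordinate. If its eigenvalue is $\omega^e$, use the monomials $s\,u_iv_j$ with $i+j=-e$. If it is $t\omega^e$, use the monomials $s\,u_iu_j$ with $i+j=-e$. By Lemma 2.6(ii), some combination has the same $s$-derivative at each $x_k$ as $g_k$ prescribes. Let $F_2$ be the sum of these six combinations.

3. The residuals $\tilde g_k=g_k-\nabla(F_1+F_2)(x_k)$ have no exceptional components. By (3.1) and stage 1, they satisfy $\tilde g_k^\top(3\Lambda-I)x_k=0$, which is (2.14). So Lemma 2.6(iii) gives a cubic $F_3$ with $\nabla F_3(x_k)=\tilde g_k$.

Let $f=\operatorname{Re}(F_1+F_2+F_3)$. This is a real polynomial of degree at most three, with $f(Dx)=tf(x)$ and $\nabla f(x_k)=g_k$ for $0\le k\le8$. Since $\nabla f(Dx)=tD^{-\top}\nabla f(x)$, we have $\nabla f(x_k)=g_k$ along the whole infinite sequence of Sect. 2.1. That sequence is therefore a BFGS run on $f$ with unit stepsizes.

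By (3.1) and (2.5), $f(x_k)=\frac12\sum_{j\ge k}\sigma_j$ for $0\le k\le 8$, and by scaling this holds for all $k$. Hence
$$\Psi_k(0)-\Psi_k(1)=\tfrac12\sigma_k,\qquad \Psi_k'(0)=-\sigma_k,\qquad \Psi_k'(1)=0 .$$
A polynomial of degree at most three is determined by its values and derivatives at 0 and 1. This proves (b), and shows that the exact line search returns $\alpha_k=1$, which is (a).

Next, $x_{k+9Nj}\to(I-\Lambda)x_k$ as $j\to\infty$, so the iterates approach a finite cycle. They do not converge, since the nonzero coordinate $y^a(x_k)=\eta a_k$ changes sign after every nine steps. Since $De_n=-te_n$, we have $e_n^\top g_k=\eta b_k$ for all $k$. Thus $\|g_k\|\ge\eta\min_j|b_j|>0$, and (d) holds.

The substitution $x=H_0^{1/2}x'$ turns the initial matrix into the identity and preserves these properties. Larger dimensions are covered by adding variables on which $f$ does not depend. The next subsection shows that the degree of $f$ is exactly three.

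### 3.2 Excluding degree two

The classical proof of finite termination does not need convexity. Suppose that $f$ has a constant Hessian $A$ and that the run is consistent. Then $\gamma_k=A\delta_k$ and $\delta_k^\top A\delta_k=\sigma_k>0$.

Assume that $H_k\gamma_j=\delta_j$ and $g_k^\top\delta_j=0$ for all $j<k$. Then
$$\delta_k^\top A\delta_j=-g_k^\top H_k\gamma_j=0\qquad (j<k).$$
With (1.1) and $g_{k+1}^\top\delta_k=0$, this gives both assumptions for $k+1$. By induction the steps are mutually conjugate, and hence linearly independent. So there are at most $n$ of them. This completes the proof of Theorem 1.1. □

### 3.3 A function of degree 14 in four variables

In this subsection we identify $\mathbb R^4$ with $\mathbb C^2$, write $x=(u,v)$, and let
$$\omega=e^{\mathrm i\pi/4},\qquad t=\tfrac12\Big(3\sqrt2-1-\sqrt{31-20\sqrt2}\Big)\approx0.7973 .$$
We use the following result of Dai [2, Sects. 2 and 3.1]. There is a consistent sequence with
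$$x_k=(u_k,v_k)=\big(\omega^ku_0,\ (t\omega^3)^kv_0\big),\qquad g_k=\big((t\omega)^kg^u,\ \omega^{3k}g^v\big),$$
where $u_0$, $v_0$ and $g^v$ are nonzero. With $f_0=\operatorname{Re}(\bar v_0g^v)$, formula (3.9) of [2] states that
$$R:=(1-t)f_0/\sigma_0=0.02648\ldots .$$

Let $\ell_m$ be the least zero of the Legendre polynomial $L_m$ for the interval $[0,1]$. Then
$$\ell_7=0.02544\ldots<R<\ell_6=0.03376\ldots .$$
For a function with $\Psi'(1)=0$, the conditions $\Psi'(0)=-\sigma_0$ and $\Psi(0)-\Psi(1)=(1-t)f_0$ are equivalent to
$$\int_0^1\Psi''\,d\alpha=\sigma_0,\qquad \int_0^1\alpha\Psi''\,d\alpha=R\sigma_0 . \tag{3.2}$$
Thus $\Psi''$, viewed as a density on $[0,1]$, must have mean $R$. Bounding such a mean by Gauss quadrature is a classical idea of Chebyshev; see [11, Chap. 7].

**The line search function.** By the seven-point Gauss rule, the density $(L_7(\alpha)/(\alpha-\ell_7))^2$ has mean $\ell_7$. A constant density has mean $\frac12$. So a combination of the two with positive coefficients satisfies (3.2). Integrating twice, we obtain a polynomial $\Psi$ of degree 14, strongly convex on $\mathbb R$, with
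$$\Psi(0)=f_0,\qquad \Psi(1)=tf_0,\qquad \Psi'(0)=-\sigma_0,\qquad \Psi'(1)=0 .$$

**The form of the objective function.** Let $\mathcal P$ be the space of complex polynomials $P$ in $u,\bar u$ of degree at most 13 with $P(\omega u)=\omega^3P(u)$. We take $f=\operatorname{Re}(\bar vP(u))$ with $P\in\mathcal P$, so that $f(\omega u,t\omega^3v)=tf(u,v)$. The monomials $u^i\bar u^j$ in $\mathcal P$ have $i-j=3,-5,11$ or $-13$. Hence $\dim\mathcal P=6+5+2+1=14$.

Write $x_0+\alpha\delta_0=(u(\alpha),v(\alpha))$, and consider the restriction $p(\alpha)=P(u(\alpha))$. If $p=0$, then $P$ vanishes on the eight lines that carry the sides of the octagon $u_0,\dots,u_7$. So $P$ is divisible by a rotation-invariant polynomial of degree eight, and the quotient is a combination of $u^3$, $u^4\bar u$ and $\bar u^5$. The restrictions therefore form a space of dimension at least 11.

For $j=1,2,3$, define $\tau_j$ by $(2\tau_j-1)\tan(\pi/8)=\tan(j\pi/8)$. Then $1=\tau_1<\tau_2<\tau_3$ and $u(\tau_j)=\omega^ju(1-\tau_j)$. So every restriction satisfies
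$$p(\tau_j)=\omega^{3j}p(1-\tau_j),\qquad j=1,2,3. \tag{3.3}$$
These three conditions are independent. By counting dimensions, every complex polynomial $p$ of degree at most 13 that satisfies (3.3) is a restriction.

**Interpolation.** The numbers $v_0$ and $v_1-v_0$ are independent over $\mathbb R$. So there are constants $C_0,C_1$ with $\operatorname{Re}(\overline{v(\alpha)}C_0)=1$ and $\operatorname{Re}(\overline{v(\alpha)}C_1)=\alpha$ for real $\alpha$. For any real polynomial $\phi$ of degree at most five,
$$p(\alpha)=C_0\Psi(0)+C_1\frac{\Psi(\alpha)-\Psi(0)}{\alpha}+\mathrm i\,v(\alpha)\phi(\alpha)$$
has degree at most 13 and satisfies $\operatorname{Re}(\bar vp)=\Psi$. By the choice of $\phi$ we can give $p$, at the six nodes in (3.3), any values compatible with this identity.

For $j=1$ we take $p(0)=g^v$ and $p(1)=\omega^3g^v$. These values are compatible because $\Psi(0)=f_0$ and $\Psi(1)=tf_0$.

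For $j=2,3$, compatible values that satisfy (3.3) exist if $v(\tau_j)$ and $\omega^{3j}v(1-\tau_j)$ are independent over $\mathbb R$. The argument of
$$v(\alpha)/v_0=1+\alpha(t\omega^3-1)$$
lies in $(3\pi/4,\pi)$ for $\alpha>1$, and in $(-\pi/4,0)$ for $\alpha<0$. Multiplication by $\omega^6$ or $\omega^9$ moves the second interval into $(0,\pi/2)$ modulo $\pi$. The independence follows.

We thus obtain a polynomial $f$ of degree 14 with $f(x_k+\alpha\delta_k)=t^k\Psi(\alpha)$ and $\nabla_vf(x_k)=\omega^{3k}g^v$. The vector $\nabla f(x_1)-g_1$ has no $v$-component, and it is orthogonal to $\delta_0$ and $\delta_1$, whose $u$-components are independent. So it vanishes, and by symmetry $\nabla f(x_k)=g_k$ for all $k$. This proves the first part of Theorem 1.2.

**The lower bound.** Let $f$ be any polynomial with $\nabla f(x_k)=g_k$ and with every $\Psi_k$ convex on $[0,\infty)$. The derivative of $\lambda\mapsto f(u_k,\lambda v_k)$ equals $t^kf_0$ at all the points $\lambda=t^{8j}$, $j\ge0$, and hence identically. Therefore
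$$f(x_k)=f(u_k,0)+t^kf_0 .$$
Convexity and $\Psi_k'(1)=0$ make $f(x_k)$ nonincreasing, so the periodic sequence $f(u_k,0)$ is constant. Thus $\Psi_0$ satisfies (3.2).

Suppose that $\deg f\le13$. Then $(\alpha-\ell_6)\Psi_0''(\alpha)$ has degree at most 12, and its coefficient of $\alpha^{12}$ is nonnegative. Its integral over $[0,1]$ is therefore at least its six-point Gauss sum, which is nonnegative. By (3.2) this gives $R\ge\ell_6$, a contradiction. □

## 4 Concluding remarks

Dixon's theorem [4] states that the methods of Broyden's convex class generate the same points when they start from the same $x_0$ and $H_0$ and use exact line searches with unique minimizers. Both of our examples therefore apply to this whole class, including the DFP method, although the stepsizes then need not equal one.

The proof of Theorem 1.1 is an existence proof. The dimension is $n=2N-6$, where $N$ depends on a neighbourhood in the implicit function theorem and on a random colouring, and we have not estimated it. We do not know the least dimension in which a cubic example exists. Nor do we know the least degree in four variables, since the lower bound in Theorem 1.2 concerns only the sequence of [2].

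Like the function in [2], both of our functions are unbounded below, although the iterates and their function values remain bounded. For a cubic this cannot be avoided. The non-polynomial examples in [3] and [7] are bounded below, and in that respect they are not superseded.

## References

1. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
2. Dai, Y.H.: A perfect example for the BFGS method. Math. Program. **138**, 501–530 (2013)
3. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
4. Dixon, L.C.W.: Quasi-Newton algorithms generate identical points. Math. Program. **2**, 383–387 (1972)
5. Mascarenhas, W.F.: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)
6. Mascarenhas, W.F.: On the divergence of line search methods. Comput. Appl. Math. **26**, 129–169 (2007)
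7. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014); arXiv:1309.7922
8. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings, vol. IX, pp. 53–72 (1976)
9. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Math. 1066, pp. 122–141. Springer, Berlin (1984)
10. Powell, M.J.D.: On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. **87**, 281–301 (2000)
11. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
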